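\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}

\DeclareMathOperator{\Goal}{Goal}
\DeclareMathOperator{\Time}{Time}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}
\newcommand{\Max}{\textsf{Max}}
\newcommand{\Min}{\textsf{Min}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\tip}{\mathsf{tip}}
\newcommand{\Claim}{\mathsf{Claim}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Write}{\mathsf{Write}}

\begin{document}

\title{On the Undecidability of Subgame Perfect Equilibria in Timed Games with Divergent Sojourn Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Timed Games with Divergent Sojourn Times}
\institute{}
\maketitle

\begin{abstract}
Brihaye and Goeminne proved that the constrained existence of a subgame perfect equilibrium is EXPTIME-complete in turn-based reachability timed games. They suggested that their method extends to $\omega$-regular objectives and to the blaming of players who block time. We show that both extensions break down if the time that must diverge is the time spent in a given set of locations, instead of the total time. With twelve clocks, the problem is undecidable for two players who each want to spend infinite time in a target set. It is also undecidable for three reachability players who are blamed when their own delays have a finite sum. Both results follow from a gap theorem: it is undecidable whether one player can force an infinite sojourn in a set of locations, or his opponent can keep this sojourn below any positive bound.

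\keywords{turn-based timed games \and subgame perfect equilibria \and time divergence \and constrained existence problem \and undecidability}
\end{abstract}

\section{Introduction}

\subsubsection*{Games and timed games.}
A system made of several agents, each with his own goal, can be described by a multiplayer game on a graph. Its stable behaviors are the \emph{subgame perfect equilibria} (SPEs), in which nobody gains by deviating after any history. The \emph{constrained existence problem} asks for an SPE with prescribed winners and losers.

Brihaye and Goeminne~\cite{BG20} solved this problem for turn-based reachability games on timed automata~\cite{AD94}, where it is EXPTIME-complete. Their main tool is a quotient theorem~\cite[Theorem~1]{BG20}: a bisimulation equivalence that preserves the owners of states and the gains of plays also preserves the gain profiles of SPEs. They apply it to region equivalence.

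\subsubsection*{Time divergence.}
Section~5.4 of~\cite{BG20} proposes to go further, in particular to $\omega$-regular objectives and to a treatment of Zeno behaviors by \emph{blame}, in the style of de Alfaro et al.~\cite{AFHMS03}. The divergence of the \emph{total} time can be read on a region graph, so it is no obstacle.

The total time is however a coarse measure. Even when it diverges, a player can fulfill a B\"uchi objective by visits whose durations have a finite sum. He can also make infinitely many moves in a finite amount of his own time, while the others let time pass. To exclude these behaviors, one has to ask that the time spent \emph{in a given set of locations} diverges. This condition involves no threshold and ignores finite prefixes and constant factors, so one could expect it to be as harmless as the usual one. We show that it is not.

\subsubsection*{Main contributions and organization of the paper.}
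We work with dense time and pure strategies, as in~\cite{BG20}. Our main result is a gap theorem (Theorem~\ref{thm:gap}). For two-player turn-based timed games with twelve clocks and a set $Q$ of locations, no algorithm separates the following cases:
\begin{itemize}
\item the first player can force the total time spent in $Q$ to be infinite;
\item for every $\varepsilon>0$, the second player can keep this time at most $\varepsilon$.
\end{itemize}
We deduce that the constrained existence problem is undecidable, with twelve clocks, in two settings. In the first one, two players each want to spend infinite time in a target set (Theorem~\ref{thm:sojourn}). In the second one, three players have reachability objectives, and the scheme of~\cite{AFHMS03} is applied with blame assigned according to each player's own delays (Theorem~\ref{thm:blame}).

These results also mark a limit of the quotient method. For both kinds of objectives, region-equivalent states are the roots of \emph{isomorphic} games (Proposition~\ref{prop:iso}). The SPE gain profiles from a state thus depend only on its region, and yet they cannot be computed.

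Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:regions} states the invariance under regions. Section~\ref{sec:marker} contains the reduction, which starts from Post's correspondence problem and is written for an intermediate model. Section~\ref{sec:timed} transfers it to timed games. Two routine proofs are in the appendix.

\subsubsection*{Related works.}
Timed parity games with blame for the convergence of the total time are decidable~\cite{AFHMS03,CHP11}, and so is the constrained existence of SPEs in finite games with $\omega$-regular objectives~\cite{Umm06}.

The time spent in $Q$ is the cost in a \emph{weighted timed game} with rates $0$ and $1$, and the closest earlier results concern such games. Comparing the optimal cost of reaching a target with a finite threshold is undecidable~\cite{BBR05,BBM06,BJM15}, already with two clocks~\cite{GOVW25}. With weights of both signs, the value cannot be approximated~\cite{GO24}, it is undecidable whether it equals $-\infty$~\cite{BMR23}, and energy and mean-payoff games are undecidable~\cite{BCR14}. In bounded time the value can be approximated~\cite{VO26}. When the minimizer has to reach a target and delays are bounded, deciding whether the value is $+\infty$ is just a reachability question~\cite{GOVW25}. Our games have no such target, and the question is whether a series with nonnegative terms converges. To our knowledge, its undecidability is new.

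We borrow from these reductions the pattern in which one player makes claims and the other one may dispute them. Their tests, however, use costs to check linear identities between clock values. Such tests are of no use here, since convergence is blind to constant factors. We use instead a game whose cost is a \emph{geometric mean} up to a constant factor, and we compute on a logarithmic scale. The encoding of words by repeated averaging is classical for probabilistic automata~\cite{Paz71}, which were used for weighted timed games in~\cite{GO24}. The distortions of time in Proposition~\ref{prop:iso} are timed automorphisms in the sense of~\cite{BL12}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Timed games.}
A \emph{players partitioned timed automaton} (PPTA)~\cite{BG20} has a finite set $L$ of locations, partitioned into sets $(L_i)_{i\in\Pi}$ owned by the players, an initial location, finitely many clocks and finitely many transitions $(\ell,g,Y,\ell')$. Here $Y$ is a set of clocks, and the guard $g$ is a conjunction of comparisons $c\diamond k$, with $c$ a clock, $k\in\mathbb N$ and ${\diamond}\in\{<,\le,=,\ge,>\}$. We omit the alphabet.

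A \emph{state} is a pair $(\ell,\nu)$, where $\nu$ gives each clock a nonnegative real value. In this state, the owner of $\ell$ makes a \emph{move}: he selects a delay $d\ge0$ and a transition $(\ell,g,Y,\ell')$ such that $\nu+d$ satisfies $g$. The next state is $(\ell',\nu')$, where $\nu'$ is $\nu+d$ with the clocks of $Y$ reset to $0$. All clocks are initially $0$. We only keep reachable states, and each of them must allow a move.

A \emph{play} is an infinite sequence of states linked by moves, and a \emph{history} is a finite one. We record the moves in plays. In the automata that we build, a move is determined by the two states it links, so this agrees with~\cite{BG20}. If a play $\rho$ has locations $\ell_0\ell_1\ldots$ and delays $d_0d_1\ldots$, its \emph{sojourn time} in $Q\subseteq L$ is
\[
\Time_Q(\rho)=\sum_{k\,:\,\ell_k\in Q}d_k\ \in[0,\infty].
\]

\subsubsection*{Subgame perfect equilibria.}
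Each player has an objective, which is a set of plays. His \emph{gain} is $1$ on these plays (he \emph{wins}) and $0$ on the others. A \emph{strategy} of Player~$i$ gives a move for each history ending in $L_i$. A strategy profile is a \emph{Nash equilibrium} (NE) if no player can increase his gain by changing his strategy alone. It is an \emph{SPE} if it induces an NE after every history. The following standard fact is proved in the appendix.

\begin{lemma}\label{lem:spe}
Let $i$ be a player. Assume that every other player either has a constant gain or never has more than one available move.
\begin{enumerate}
\item If Player~$i$ has a strategy that wins against all strategies of the others, then he wins in every NE.
\item If the others have strategies against which Player~$i$ cannot win, then he loses in some SPE.
\end{enumerate}
\end{lemma}

\subsubsection*{Studied problem.}
Each player has a target set $\Goal_i\subseteq L$. We consider two kinds of objectives.

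\begin{definition}[Sojourn objective]
Player~$i$ wins $\rho$ if $\Time_{\Goal_i}(\rho)=\infty$.
\end{definition}

\begin{definition}[Reachability with individual blame]\label{def:blame}
Player~$i$ \emph{blocks} along $\rho$ if he moves infinitely often and $\Time_{L_i}(\rho)<\infty$. He wins $\rho$ if he does not block and, moreover, $\rho$ visits $\Goal_i$ or another player blocks.
\end{definition}

Replacing $\Time_{L_i}$ by $\Time_L$ in Definition~\ref{def:blame} gives the turn-based form of the winning condition of~\cite{AFHMS03}.

\begin{definition}[Constrained existence problem]
The input is a PPTA with target sets and two vectors $x,y\in\{0,1\}^{\Pi}$. The question is whether the outcome of some SPE has a gain profile $p$ with $x\le p\le y$.
\end{definition}

\section{Sojourn times and regions}\label{sec:regions}

Let $M_c$ be the largest constant compared with the clock $c$. Two states $(\ell,\nu)$ and $(\ell,\nu')$ are \emph{region-equivalent}~\cite{AD94} if the same clocks satisfy $c\le M_c$ in both and if, on these clocks, $\nu$ and $\nu'$ agree on the integer parts, on which fractional parts are zero, and on the order of the fractional parts.

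Two plays that cross the same regions may have different gains for our objectives, so the quotient theorem of~\cite{BG20} does not apply. Regions nevertheless remain a faithful classification of the states. The proof is in the appendix.

\begin{proposition}\label{prop:iso}
Let $v$ and $v'$ be region-equivalent states of a PPTA. There are a constant $K\ge1$ and an isomorphism between the trees of histories from $v$ and from $v'$ that preserves transitions and multiplies each delay by a factor in $[1/K,K]$. Hence, for sojourn objectives and for reachability with individual blame, the games starting in $v$ and in $v'$ have the same SPE gain profiles.
\end{proposition}

Sojourn objectives do not depend on finite prefixes. A timed game with such objectives therefore has only finitely many subgames up to isomorphism. We will see that this is not enough for decidability.

\section{Marker games}\label{sec:marker}

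In this section there are no clocks. Two players, \Max{} and \Min{}, move finitely many points in the unit interval, and \Min{} pays lengths of subintervals.

\subsection{Marker programs}

A \emph{marker} is a variable with values in $[0,1)$, initially $0$. Below, $X,Y$ are markers, and $U,V$ are markers or the constants $0,1$.

\begin{definition}[Marker program]
A \emph{marker program} is a finite flow chart, with no halting instruction, built from the following instructions:
\begin{itemize}
\item the assignment $X:=Y$;
\item a given player \emph{picks} a new value for $X$ in the open interval $(U,V)$;
\item a given player \emph{chooses} the next instruction in a finite list;
\item $\pay(U,V)$: the amount $V-U$ is paid;
\item $\tip$: an amount in $(0,1)$, selected by \Min{}, is paid.
\end{itemize}
It is \emph{well formed} if, in every execution, $U<V$ holds at each pick and $U\le V$ holds at each $\pay$. The \emph{total} of an execution is the sum of all its payments.
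\end{definition}

An instance of Post's correspondence problem (PCP) is a finite list of pairs $(u_j,v_j)$ of words over $\{0,1\}$. A \emph{solution} is a nonempty sequence $j_1\ldots j_r$ with $u_{j_1}\cdots u_{j_r}=v_{j_1}\cdots v_{j_r}$. The existence of a solution is undecidable~\cite{Post46}.

\begin{theorem}\label{thm:marker}
From a PCP instance one can compute a well-formed marker program with eleven markers such that:
\begin{enumerate}
\item if the instance has a solution, \Max{} can force an infinite total;
\item otherwise, for every $\varepsilon>0$, \Min{} can force a total of at most $\varepsilon$.
\end{enumerate}
\end{theorem}

The key idea is to compare the payments with a series that converges in any case. One marker $O$, the \emph{base}, only moves to the right, so its displacements have a sum less than $1$. \Min{} tries to keep his payments below a constant times these displacements, and \Max{} tries to make the ratio unbounded.

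We call $|X|=X-O$ the \emph{size} of a marker $X$. \Max{} will repeatedly claim that some size $|X|$ is small compared with $\sqrt{|Y||Z|}$. \Min{} can dispute the claim, and then he pays about $\sqrt{|Y||Z|}$ while the base advances by $|X|$. Chaining such claims lets \Max{} certify an inequality between three sizes $|A|>|B|>|C|$. If the instance has a solution, he can do so with $|C|/|B|=|B|/|A|$, and thus go down to arbitrarily small sizes. If it has none, the ratio of consecutive sizes grows at each step, and the descent has to stop.

\subsection{The program of a PCP instance}

\subsubsection*{Words.}
For a binary word $y=y_1\ldots y_n$, let $\len(y)=n$ and $\val(y)=\sum_k y_k2^{-k}$. Let $\bar y$ be obtained from $y$ by exchanging $0$ and $1$. For every letter $b$,
\begin{equation}\label{eq:val}
\val(by)=\frac{b+\val(y)}2,\qquad \val(y)+\val(\bar y)=1-2^{-\len(y)}.
\end{equation}
Let $\varphi$ be the morphism with $\varphi(0)=00$ and $\varphi(1)=01$. For a nonempty sequence $J=j_1\ldots j_r$, put
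\[
w_J=\varphi(u_{j_1}\cdots u_{j_r})\,1,\qquad w'_J=\varphi(v_{j_1}\cdots v_{j_r})\,1 .
\]

\begin{lemma}\label{lem:words}
If $J$ is a solution, then $w_J=w'_J$. Otherwise,
\[
\val(w_J)+\val(\overline{w'_J})\ge1\quad\text{or}\quad \val(\overline{w_J})+\val(w'_J)\ge1 .
\]
\end{lemma}

\begin{proof}
The first assertion is clear. In each of $w_J$ and $w'_J$, the last letter is the only $1$ in an odd position. So if one word is a prefix of the other, they are equal and $J$ is a solution. Otherwise, by symmetry, we may assume that $w_J$ starts with $p1$ and $w'_J$ with $p0$, for some word $p$. Then $\overline{w'_J}$ starts with $\bar p1$, and by~\eqref{eq:val},
\[
\val(w_J)+\val(\overline{w'_J})\ge\val(p)+\val(\bar p)+2\cdot2^{-\len(p)-1}=1.\tag*{\qed}
\]
\end{proof}

\subsubsection*{The program.}
The markers are $O,G,P,A,B,C,N$ and four \emph{registers} $R_1,\ldots,R_4$. The main program is the following.

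\begin{center}
\begin{tabular}{l@{\quad}l}
\emph{Start:} & \Min{} picks $O$ in $(0,1)$.\\[2pt]
\emph{Epoch:} & \Min{} picks $G$ in $(0,1)$.\\[2pt]
\emph{Attempt:} & \Max{} picks $A$ in $(O,1)$, then $B$ in $(O,A)$; $P:=B$.\\
& As many times as \Max{} chooses (possibly zero), run a stage.\\
& \Min{} chooses between\\
& \quad \emph{accept}: $\pay(O,P)$; go to \emph{Epoch};\\
& \quad \emph{reject}: $\pay(0,G)$; $O:=B$; go to \emph{Attempt}.
\end{tabular}
\end{center}

\noindent A \emph{stage} consists of the following steps.
\begin{enumerate}
\item \Max{} picks $C$ in $(O,B)$. Each register is set to $A$.
\item $\Write(1,1)$.
\item As many times as \Max{} chooses, but at least once, \Max{} chooses an index $j$ and $\Write(\varphi(u_j),\varphi(v_j))$ is run.
\item $\Claim(B;R_1,R_4)$; $\Claim(B;R_2,R_3)$.
\item $A:=B$; $B:=C$.
\end{enumerate}

\noindent The procedures below are expanded in place, so the flow chart is finite.
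\begin{description}
\item[$\Write(y,y')$.] For each letter $b$ of $y$, from right to left, run $\Push(R_1,b)$ and $\Push(R_2,1-b)$. Then do the same for $y'$, with $R_3$ and $R_4$.
\item[$\Push(R,b)$.] \Max{} picks $N$ in $(O,1)$; $\Claim(N;R,D_b)$; $R:=N$. Here $D_0$ stands for $A$ and $D_1$ stands for $C$.
\item[$\Claim(X;Y,Z)$.] \Min{} chooses either to let the claim pass, in which case the program continues, or to \emph{dispute} it. In a dispute, \Max{} first chooses whether to exchange the roles of $Y$ and $Z$. Then we set $S:=O$ and run this loop:
\begin{center}
\begin{tabular}{l@{\quad}l}
\emph{Offer:} & \Max{} picks $S'$ in $(S,Z)$. \Min{} chooses between\\
& \quad \emph{take}: $\pay(S,S')$; $O:=X$; go to \emph{Attempt};\\
& \quad \emph{refuse}: $\pay(O,Y)$; $S:=S'$; go to \emph{Offer}.
\end{tabular}
\end{center}
Here $S,S'$ are two of the eleven markers, distinct from $O,G,X,Y,Z$. Overwriting them is harmless, because a dispute never returns to the current attempt.
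\end{description}

An attempt thus ends by an acceptance, a rejection or a dispute, unless it lasts forever. The base does not move before the end of the attempt. Within an attempt, every marker other than $O$ and $G$ is assigned before it is read. Outside disputes it receives a value in $(O,1)$, and in a dispute we have $O\le S<Z$. Hence the program is well formed, and the base only moves to the right. During steps 2--4 of a stage, $|A|>|B|>|C|>0$.

We say that a register \emph{holds} the word $y$ if the letters pushed on it in the current stage are those of $y$, from right to left. At step~4, the four registers hold $w_J$, $\overline{w_J}$, $w'_J$ and $\overline{w'_J}$, where $J$ lists the chosen indices in reverse order. For the sizes of the current stage, define
\[
\mu(y)=|A|\left(\frac{|C|}{|A|}\right)^{\val(y)} .
\]
Then $\mu(y)\le|A|$, with equality for the empty word, and~\eqref{eq:val} gives
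\begin{equation}\label{eq:mu}
\mu(by)=\sqrt{|D_b|\,\mu(y)} .
\end{equation}

\subsection{Correctness}

The \emph{mean} of $\Claim(X;Y,Z)$ is $\gamma=\sqrt{|Y||Z|}$. We first show that a dispute costs $\gamma$ up to a constant factor. We then prove the two parts of Theorem~\ref{thm:marker} in two propositions.

\begin{lemma}\label{lem:dispute}
Consider a dispute of a claim with mean $\gamma$.
\begin{enumerate}
\item \Min{} can ensure that the dispute ends and that it costs at most $2\gamma$.
\item \Max{} can ensure that it costs at least $\gamma/2$.
\item If the dispute never ends, its cost is infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) \Min{} takes the first offer with $S'-S\le\gamma$. The refused intervals $(S,S')$ are disjoint, lie in $(O,Z)$ and are longer than $\gamma$. So there are at most $|Z|/\gamma$ refusals, and together they cost at most $|Y||Z|/\gamma=\gamma$. The last payment is at most $\gamma$.

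(2) \Max{} arranges that $|Y|\le|Z|$. Let $s=\sqrt{|Z|/|Y|}\ge1$ and $k=\lceil s\rceil<2s$. His first $k$ offers have length $\gamma/2$. They are legal, because $k\gamma/2<s\gamma=|Z|$. If \Min{} takes one of them, he pays $\gamma/2$ for it. If he refuses all of them, he pays $k|Y|\ge\gamma$.

(3) Each refusal costs the same amount $|Y|>0$.\qed
\end{proof}

\subsubsection*{Instances without a solution.}
Call a claim $\Claim(X;Y,Z)$ \emph{valid} if $|X|\le\gamma/2$.

\begin{lemma}\label{lem:stage}
Assume that the instance has no solution. If a stage reaches step~5 and all its claims were valid, then, just before that step,
\[
\frac{|C|}{|B|}\ \ge\ 4\,\frac{|B|}{|A|}.
\]
\end{lemma}

\begin{proof}
A register that holds $y$ has size at most $\mu(y)$. This is true for the empty word, and by~\eqref{eq:mu} it is preserved by a push with a valid claim. By Lemma~\ref{lem:words}, one of the two claims of step~4 involves registers holding words $y,y'$ such that $q=(\val(y)+\val(y'))/2\ge1/2$. This claim is valid and $|C|<|A|$, so
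\[
|B|\le\frac12\sqrt{\mu(y)\mu(y')}=\frac12|A|\left(\frac{|C|}{|A|}\right)^{q}\le\frac12\sqrt{|A||C|}.
\]
Squaring gives the result.\qed
\end{proof}

\begin{proposition}\label{prop:no}
If the instance has no solution, then for every $\varepsilon\in(0,1)$, \Min{} can force a total of at most $\varepsilon$.
\end{proposition}

\begin{proof}
For $e\ge1$, let $\varepsilon_e=\varepsilon2^{-e-1}$ and let $n_e$ be an integer with $4^{n_e}\varepsilon_e\ge1$. \Min{} plays as follows.
\begin{itemize}
\item He starts with $O=1-\varepsilon/8$. In the $e$-th epoch he picks $G=\varepsilon_e^{\,n_e+1}$.
\item He disputes exactly the claims that are not valid, and then plays as in Lemma~\ref{lem:dispute}(1).
\item When he has to accept or reject, he accepts if and only if $|B|\le G$.
\end{itemize}

A dispute costs at most $2\gamma<4|X|$ and moves the base by $|X|$. A rejection costs $G<|B|$ and moves the base by $|B|$. The base moves by at most $\varepsilon/8$ after its first pick. Hence disputes and rejections cost at most $\varepsilon/2$ in total.

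The only other payments are acceptances, and there is at most one per epoch. Since $\sum_e\varepsilon_e=\varepsilon/2$, it remains to show that an acceptance in epoch $e$ has $|P|\le\varepsilon_e$.

Consider an attempt of epoch $e$ with $|P|>\varepsilon_e$ that reaches the final choice of \Min{} after $m\ge0$ stages. All its claims were valid. Let $x_0$ and $x_1=|P|$ be the initial sizes of $A$ and $B$, and let $x_{n+1}$ be the size of $C$ in the $n$-th stage. Put $r_n=x_{n+1}/x_n<1$. As $x_0<1$, we have $r_0>\varepsilon_e$. Lemma~\ref{lem:stage} gives $r_n\ge4r_{n-1}$ for $1\le n\le m$. Thus $4^m\varepsilon_e<r_m<1$, so that $m<n_e$. The final size of $B$ is
\[
x_{m+1}=x_1r_1\cdots r_m>\varepsilon_e^{\,m+1}>G .
\]
Therefore \Min{} rejects this attempt.\qed
\end{proof}

\subsubsection*{Instances with a solution.}
Fix a solution $J$. Let $w=w_J=w'_J$ and $n=\len(w)$. Let $h=1-O>0$ be the room left by the first pick of \Min{}. For $\eta\in(0,1)$, put
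\[
\lambda=\eta^{\,3\cdot2^{n}} .
\]
The \emph{$\eta$-script} is the following way for \Max{} to play one attempt.
\begin{itemize}
\item He picks $|A|=h/4$ and $|B|=\lambda h/4$. He runs a new stage as long as $|B|>\eta G$.
\item In each stage he picks $|C|=\lambda|B|$ and chooses the indices of $J$ in reverse order. Thus $|B|=\lambda|A|$ and $|C|=\lambda^2|A|$ in steps 2--4.
\item In a push after which the register will hold $y$, he picks $|N|=\eta^2\mu(y)$.
\item In a dispute he plays as in Lemma~\ref{lem:dispute}(2).
\end{itemize}
Outside disputes, all the sizes that he picks are positive and at most $h/4$. So the script is legal whenever $1-O>h/4$. It has finitely many stages, because $\lambda<1$.

\begin{lemma}\label{lem:script}
Every claim $\Claim(X;Y,Z)$ made in the $\eta$-script satisfies $|X|\le\eta\gamma$.
\end{lemma}

\begin{proof}
Consider $\Push(R,b)$, where $R$ holds $y$. The size of $R$ is $\mu(y)$ if $y$ is empty and $\eta^2\mu(y)$ otherwise. By~\eqref{eq:mu}, the mean of the claim is $\gamma\ge\eta\,\mu(by)$. Hence $|N|=\eta^2\mu(by)\le\eta\gamma$.

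In each claim of step~4, the two registers hold $w$ and $\bar w$. By~\eqref{eq:val} and $|C|/|A|=\lambda^2$,
\[
\gamma=\eta^2\sqrt{\mu(w)\mu(\bar w)}=\eta^2|A|\,\lambda^{1-2^{-n}}=\eta^2|B|\,\eta^{-3}=|B|/\eta .\tag*{\qed}
\]
\end{proof}

\begin{proposition}\label{prop:yes}
If the instance has a solution, then \Max{} can force an infinite total.
\end{proposition}

\begin{proof}
To an attempt that follows the $\eta$-script and ends, we give a \emph{credit}. The credit is $\gamma/2$ if the attempt ends by the dispute of a claim with mean $\gamma$. It is $G$ for a rejection, and $|P|=\lambda h/4$ for an acceptance. Credits have three properties.
\begin{enumerate}
\item[(a)] The credit lies in $(0,1)$, and the payments of the attempt sum to at least the credit. For disputes, this is Lemma~\ref{lem:dispute}(2).
\item[(b)] The base moves by at most $2\eta$ times the credit. For disputes, this is Lemma~\ref{lem:script}. A rejection moves the base by $|B|\le\eta G$, and an acceptance does not move it.
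\item[(c)] For fixed $\eta$ and $G$, only finitely many credits are possible. Indeed, the script contains finitely many claims, and their means do not depend on the position of the base.
\end{enumerate}

\Max{} groups the attempts into \emph{phases} $k=1,2,\ldots$ In phase $k$ he follows the $\eta_k$-script, with $\eta_k=h2^{-k-3}$. The phase ends as soon as its credits sum to at least $1$.

By~(a), the credits of a phase always sum to less than $2$. By~(b), the base moves by at most $4\eta_k$ in phase $k$. Since $\sum_k4\eta_k=h/2$, an induction on the attempts shows that $1-O\ge h/2$ always holds and that all scripts are legal.

Consider an execution in which \Max{} plays this strategy. If some attempt lasts forever, it contains an endless dispute, and the total is infinite by Lemma~\ref{lem:dispute}(3). So assume that all attempts end. We show that every phase ends.

Suppose that some phase has infinitely many attempts. Its acceptances all have the same positive credit, so there are finitely many of them. After the last one, $G$ no longer changes. By~(c), the remaining credits are bounded below by a positive number. Their sum then reaches $1$, which is a contradiction.

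There are thus infinitely many phases, and by~(a) at least $1$ is paid in each of them.\qed
\end{proof}

Propositions~\ref{prop:no} and~\ref{prop:yes} prove Theorem~\ref{thm:marker}.

\section{Application to Timed Games}\label{sec:timed}

\subsection{From marker programs to timed games}

\begin{lemma}\label{lem:translate}
From a well-formed marker program with $m\ge2$ markers one can compute a PPTA with players \Max{} and \Min{} and $m+1$ clocks, and a set $Q$ of locations, such that:
\begin{enumerate}
\item plays correspond to executions, with the same decisions taken by the same players, and $\Time_Q$ equals the total;
\item every reachable state with a location in $Q$ allows exactly one move;
\item in every play, each player spends infinite time in his locations outside $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We cut time into \emph{frames} $[k,k+1]$ and execute one instruction per frame. A clock $z$ is reset by the \emph{closing} transition of each frame, whose guard is $z=1$. Each marker $X$ has a clock $c_X$, and the location stores an integer $a_X$, the \emph{age} of $X$. We keep the following invariant: at the beginning of frame $k$, the last reset of $c_X$ took place at time $k-a_X+X$. It holds initially with $a_X=X=0$.

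At time $k+t$, before any reset in the frame, we have $c_X=a_X+t-X$. The guard $c_X\diamond a_X$ therefore expresses $t\diamond X$. The guards $z\diamond0$ and $z\diamond1$ express $t\diamond0$ and $t\diamond1$. Writing $[t\diamond U]$ for these guards, we implement the instructions as follows.
\begin{itemize}
\item $X:=Y$: a transition with guard $[t=Y]$ that resets $c_X$, then a closing transition.
\item A pick of $X$ in $(U,V)$: from a location of the player who picks, a transition with guard $[t>U]\wedge[t<V]$ that resets $c_X$, then a closing transition.
\item A choice: a location of the player who chooses, with one closing transition per option, leading to distinct locations.
\item $\pay(U,V)$: a transition with guard $[t=U]$ into a location of $Q$, a transition with guard $[t=V]$ out of $Q$, then a closing transition.
\item $\tip$: from a location of \Min{}, a transition with guard $0<z<1$ into a location of $Q$, then a closing transition.
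\end{itemize}
A closing transition sets the age of the marker just assigned, if any, to $1$, and increments the other ages. This preserves the invariant. After each instruction of the program we add $m$ frames, which execute $X:=X$ for each marker in turn. Ages then never exceed $m+1$, so finitely many locations suffice.

The locations of the first added frame of each block belong to \Max{}. All locations whose owner is still unspecified belong to \Min{}. As $m\ge2$, this gives~(3). Since the program is well formed, every reachable state allows a move. This move is unique except where the program asks for a decision, which gives~(1) and~(2).\qed
\end{proof}

\begin{theorem}[Gap theorem]\label{thm:gap}
From a PCP instance one can compute a PPTA with twelve clocks and players \Max{} and \Min{}, and a set $Q$ of locations, such that:
\begin{enumerate}
\item if the instance has a solution, \Max{} has a strategy ensuring $\Time_Q=\infty$;
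\item otherwise, for every $\varepsilon>0$, \Min{} has a strategy ensuring $\Time_Q\le\varepsilon$.
\end{enumerate}
Moreover, properties (2) and (3) of Lemma~\ref{lem:translate} hold, and every play makes infinitely many visits of positive duration to $Q$.
\end{theorem}

\begin{proof}
Insert a $\tip$ after every instruction of the program of Theorem~\ref{thm:marker}, and apply Lemma~\ref{lem:translate}. Tips move no marker and only increase the total, so~(1) holds. For~(2), we may assume $\varepsilon<1$. \Min{} makes the $k$-th tip equal to $\varepsilon2^{-k-1}$, for $k\ge1$, and otherwise follows his strategy for $\varepsilon/2$. Each tip is a visit of positive duration to $Q$.\qed
\end{proof}

Note that in these games every play is time-divergent and satisfies the B\"uchi condition on $Q$. Only the sum of the durations of the visits is at stake.

\subsection{Undecidability results}

\begin{theorem}\label{thm:sojourn}
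The constrained existence problem for sojourn objectives is undecidable, already with two players and twelve clocks.
\end{theorem}

\begin{proof}
Take the PPTA of Theorem~\ref{thm:gap}. Player~1 is \Max{}, with $\Goal_1=Q$. Player~2 is \Min{}, with $\Goal_2=L$. Time diverges in all plays, so Player~2 always wins, and Lemma~\ref{lem:spe} applies with $i=1$. If the instance has a solution, Player~1 wins in every NE. If it has none, he loses in some SPE. Hence an SPE with gain profile $(0,1)$ exists if and only if the instance has no solution.\qed
\end{proof}

\begin{theorem}\label{thm:blame}
The constrained existence problem for reachability with individual blame is undecidable, already with three players and twelve clocks.
\end{theorem}

\begin{proof}
Take the same PPTA, with \Max{} as Player~1 and \Min{} as Player~2, and give the locations of $Q$ to a new Player~3. He never has more than one move, so the strategies of Theorem~\ref{thm:gap} are unaffected. Let $\Goal_1=\Goal_3=L$ and $\Goal_2=\emptyset$.

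Players~1 and~2 never block, by property~(3) of Lemma~\ref{lem:translate}. Player~3 moves infinitely often in every play, so he blocks exactly when $\Time_Q<\infty$. The gain profile is thus $(1,0,1)$ if $\Time_Q=\infty$, and $(1,1,0)$ otherwise. Lemma~\ref{lem:spe} applies with $i=2$. If the instance has a solution, Player~2 loses in some SPE. If it has none, he wins in every NE. Hence an SPE with gain profile $(1,0,1)$ exists if and only if the instance has a solution.\qed
\end{proof}

Both proofs also show that the corresponding problems for NEs are undecidable.

\subsection{Uniform strategies, total time and other variants}

\paragraph{Uniform strategies.}
A strategy is \emph{uniform} if it leads to region-equivalent states after histories that cross the same regions. The quotient theorem of~\cite{BG20} rests on the fact that an SPE can be made uniform without changing its gain profile. This already fails for a small game with sojourn objectives.

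Let \Max{} pick $A$ in $(0,1)$ and $B$ in $(A,1)$. Then repeat forever: \Max{} picks $N$ in $(A,B)$; \Min{} chooses between $A:=N$ and $B:=N$; $\pay(A,B)$. Translate this program by Lemma~\ref{lem:translate}, with the target sets of Theorem~\ref{thm:sojourn}. By always keeping the shorter part, \Min{} bounds the total by $1$. So \Max{} loses in some SPE.

The regions crossed by a history depend only on its length and on the past choices of \Min{}, because these determine the order of the markers. A uniform strategy of \Min{} is therefore a fixed sequence of choices. Against it, \Max{} can cut so that the discarded parts sum to less than half of the first interval, and the total is infinite. So \Max{} wins in every NE in which \Min{} plays uniformly.

\paragraph{Other objectives.}
The proof of Theorem~\ref{thm:sojourn} works for any objective of Player~1 that contains the plays with $\Time_Q=\infty$ and excludes those with $\Time_Q\le\varepsilon$, for some $\varepsilon>0$. Undecidability thus persists if the player only has to accumulate one time unit in his target set, whatever gain is assigned to finite sojourns of intermediate length.

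\paragraph{About the total time.}
Our results do not contradict the expectations of~\cite{BG20} when blame refers to the total time. Its divergence becomes a B\"uchi condition on a region graph extended by one clock and one bit~\cite{AFHMS03}. The objectives are then $\omega$-regular, and the quotient theorem can be combined with the algorithm of~\cite{Umm06}. What cannot be done is to pass from $\Time_L$ to $\Time_Q$ for an arbitrary set $Q$.

\paragraph{Open cases.}
We have not tried to minimize the number of clocks. We also leave open the case of individual blame with two players, and the variant in which a blocking player loses without making the others win. Our reduction does not cover these two cases, because it needs the time that \Max{} spends on his picks not to count in the sojourn that he maximizes.

\appendix

\section{Proofs of Sections~\ref{sec:prelim} and~\ref{sec:regions}}

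\subsection{Proof of Lemma~\ref{lem:spe}}

For~(1), if Player~$i$ loses under some profile, then his winning strategy is a profitable deviation.

For~(2), let $\sigma_{-i}$ be the strategies of the other players, defined on all histories. Call a history $h$ \emph{good} if some play extends $h$, agrees with $\sigma_{-i}$ after $h$, and is won by Player~$i$. By induction on the length, we attach such a play $\pi(h)$ to each good history. We do it so that $\pi(h')=\pi(h)$ whenever $h$ is good and $h'$ is the prefix of $\pi(h)$ with one more move. Let $\sigma_i$ follow $\pi(h)$ at good histories and be arbitrary elsewhere.

After a good history $h$, the outcome of $(\sigma_i,\sigma_{-i})$ is $\pi(h)$, which Player~$i$ wins. After any other history, none of his strategies wins against $\sigma_{-i}$. So he never has a profitable deviation, and by assumption neither do the other players. The profile is an SPE. The initial history is not good, so Player~$i$ loses its outcome.\qed

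\subsection{Proof of Proposition~\ref{prop:iso}}

Let $v=(\ell,\nu)$ and $v'=(\ell,\nu')$, and let $E$ be the set of clocks with $\nu(c)\le M_c$. For $k\in\mathbb Z$ and $c\in E$, put
\[
f(k)=k,\qquad f(k-\nu(c))=k-\nu'(c).
\]
By region equivalence, this partial map is well defined and strictly increasing. Extend it affinely between consecutive points. We obtain an increasing bijection $f:\mathbb R\to\mathbb R$ with $f(t+1)=f(t)+1$. It has finitely many slopes, all positive, so they lie in $[1/K,K]$ for some $K\ge1$.

Consider a history from $v$ whose transitions are taken at times $t_1\le t_2\le\ldots$, counted from $0$. We map it to the same transitions taken from $v'$ at times $f(t_1)\le f(t_2)\le\ldots$ Let us check that the guards still hold.

A clock outside $E$ exceeds $M_c$ on both sides until its first reset. In all other cases, the clock has value $t-s$ at time $t$, where $s$ is the time of its last reset, or $s=-\nu(c)$ if it has not been reset. In the image, its value at time $f(t)$ is $f(t)-f(s)$. For every integer $k$,
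\[
t-s\diamond k\iff f(t)\diamond f(s+k)\iff f(t)-f(s)\diamond k .
\]
So the image is a history from $v'$. The same argument for $f^{-1}$ gives the inverse map, and both maps preserve prefixes.

Each delay is multiplied by a factor in $[1/K,K]$. Corresponding plays thus visit the same locations and, for every $Q\subseteq L$, their sojourn times in $Q$ are both finite or both infinite. They have the same gains for both kinds of objectives. The two games are therefore isomorphic, and they have the same SPE gain profiles.\qed

\end{document}
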